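# Certifying the Absence of an Eclipse on Tiles: Computational Limits for Quantised Embeddings of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dithered quantised Gaussian embedding keeps two disjoint convex sets apart once its dimension $m$ is large enough. We ask how large $m$ must be before this can be *verified* for the embedding actually drawn. For two balls in $\mathbb R^n$ of equal radius $r\ge 9\sigma$, separation $\sigma$ and quantiser resolution $\delta\ge6\sigma$, we identify the critical dimension $m_\star=n(\delta/\sigma)e^{s^2/2}$, where $s$ is explicit and within a factor 2 of $\min\{\delta/\sigma,\sqrt{r/\sigma}\}$. Up to factors polynomial in $s$, a spectral test succeeds above $m_\star$, and two lower bounds apply below it. All low-degree certificates fail, provided $m\le n^{2-\Omega(1)}$. All polynomial-time tests fail, provided $r/\sigma\ge n^{\Omega(1)}$, $m$ is polynomial and Continuous Learning With Errors is hard. Under that hardness assumption and for polynomial $m$, the convex test of Cambareri, Xu and Jacques is also optimal, up to a small change of $\delta$, for efficiently presented sets containing wide, nearby, parallel discs of dimension $n^{\Omega(1)}$. Verification can thus require exponentially more measurements per dimension than separation itself.

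## I. Introduction

A random embedding is drawn once and then applied to all the data, so one would like to check the draw before relying on it. We study this question for the quantised embedding

$$\mathsf A(x)=\mathcal Q_\delta(\Phi x+\xi),\qquad x\in\mathbb R^n. \tag{1}$$

Here $\Phi\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries, the dither $\xi$ is uniform on $[0,\delta]^m$ and independent of $\Phi$, and $\mathcal Q_\delta=\delta\lfloor\cdot/\delta\rfloor$ acts on each coordinate. Two points are *consistent* if they have the same image. Given disjoint closed convex classes $\mathcal C_1,\mathcal C_2$, the draw $(\Phi,\xi)$ is *eclipsed* if a point of $\mathcal C_1$ is consistent with a point of $\mathcal C_2$. Exact classification after (1) is possible precisely when the draw is not eclipsed.

Cambareri, Xu and Jacques [1] gave a condition on $m$ that makes eclipses rare. Regarding the search for a consistent pair as intractable, they turned to sufficient conditions that can be tested by convex optimisation, and left the tightening of these conditions to future work.

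In this contribution we determine how far such tests can be improved. Sec. II-A recalls the results of [1]. Sec. II-B shows that, for sets facing each other along wide discs and under a standard lattice assumption, their margin test is essentially the best efficient one. Sec. II-C treats two equal balls. There, curvature can be exploited by a new spectral test, and we prove lower bounds that match it, exponent included, in the two regimes stated in the abstract. Sec. III compares these thresholds with the one for separation.

*Notation:* The rows of $\Phi$ are $\varphi_i^\top$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the Euclidean unit ball, and $G$ for a standard normal variable. The separation is $\sigma=\operatorname{dist}(\mathcal C_1,\mathcal C_2)$, and $\kappa=\delta/\sigma$. The constants $C,c>0$ and those hidden in $\lesssim,\gtrsim$ are absolute, and $n$ exceeds an absolute constant. Asymptotic notation refers to $n\to\infty$, and *negligible* means $n^{-\omega(1)}$. As is customary for continuous average-case problems, algorithms handle real numbers and rounding is not tracked.

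*Relation to Prior Work:* The eclipse problem originates with Bandeira, Mixon and Recht [2]. Their embedding is linear, so checking a draw is a convex feasibility problem. For quantised maps, the distance between consistent points and the related hyperplane tessellations were studied in [3]–[6]. These works bound probabilities and do not provide a test for a given draw. We know of no earlier hardness result for the quantised eclipse problem.

Our lower bounds use *quiet planting*, which hides a bad configuration in an instance that still looks random. This strategy has been applied to certifying restricted isometries [7] and constrained quadratic forms [8]. Our notion of low-degree certificate adapts that of Kothari, Vempala, Wein and Xu [9]. Hiding a direction by matching Gaussian moments, with Gauss–Hermite quadrature, is due to Diakonikolas, Kane and Stewart [10], and Lemma 3 below is a standard Hermite computation in the style of [11], [12]. Continuous Learning With Errors (CLWE) was introduced in [13] and used in [14] to hide a secret in random features. Lattice assumptions also make it hard to find integer vectors nearly annihilated by a Gaussian matrix [15], [16]. What is new here is the threshold $m_\star$, the test attaining it, and the constructions that plant an eclipse up to that threshold.

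## II. Quantised Random Embeddings and the Certified Eclipse Problem

### A. The Quantised Eclipse Problem

Let $p_\delta$ be the probability that the draw is not eclipsed, and let $\mathcal C^-=\mathcal C_1-\mathcal C_2$. We quote the main result of [1] for comparison only.

**Proposition 1** ([1, Prop. 2]). *Let $r_1,r_2$ be the Chebyshev radii of the two sets, $w_\cap$ the Gaussian mean width of the unit vectors in $\mathbb R_+\mathcal C^-$, and $\eta\in(0,1)$. Then $p_\delta\ge1-\eta$ whenever*
$$m\gtrsim (w_\cap^2+n\kappa^2)\Big(1+\log\big(1+\tfrac{(r_1+r_2)m}{\delta n}\big)+w_\cap^{-2}\log\tfrac1\eta\Big).$$

For fixed $\eta$, $r_1=r_2=r$ and $r,\delta\ge3\sigma$, it therefore suffices that

$$m\ge C_\eta\, n\kappa^2\log(r\delta/\sigma^2). \tag{2}$$

The testable condition of [1] uses the *consistency margin*

$$\tau=\min_{z\in\mathcal C^-}\|\Phi z\|_\infty . \tag{3}$$

Consistent points satisfy $\|\Phi(x_1-x_2)\|_\infty<\delta$. Hence the *margin test*, which accepts when $\tau>\delta$, never accepts an eclipsed draw, and $p_\delta\ge\bar p_\delta:=\mathbb P[\tau>\delta]$.

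A sharper bound is also proposed in [1, Sec. II-C]:
$$p_\delta\ge\bar{\bar p}_\delta:=\mathbb E\prod_{j}\min\{1,\tau_j/\delta\},$$
where $\tau_j\ge\tau$ is the minimum in (3) restricted to those $z$ with $|\varphi_j^\top z|=\|\Phi z\|_\infty$. We do not use it, because it fails in general.

Indeed, take $m=n=2$ and two half-planes at distance $\sigma$. Almost surely $\tau>0$, and $\Phi$ maps their boundary direction to a line that is dense modulo $\delta\mathbb Z^2$. If $\tau<\delta$, choose interior points with $\|\Phi(x_1-x_2)\|_\infty<\delta$. Sliding both along the boundary direction brings their midpoint arbitrarily close to the centre of a quantiser cell, which makes them consistent. Thus $p_\delta=\mathbb P[\tau\ge\delta]<\bar{\bar p}_\delta$. The same holds for large discs exhausting the half-planes, since $p_\delta$ converges and each $\tau_j$ is at least its half-plane value. Neither Prop. 1 nor the bound $\bar p_\delta$ is affected.

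### B. The Certified Eclipse Problem

A *test* is an algorithm, possibly randomised, that reads $(\Phi,\xi)$ and never accepts an eclipsed draw. It is *efficient* if it runs in time polynomial in $m$ and $n$. Its acceptance probability is a lower bound on $p_\delta$ that can be estimated by simulation.

**Problem 1** (Certified Eclipse Problem). *Given $\mathcal C_1,\mathcal C_2$ and $\delta$, find the smallest $m$ for which some efficient test accepts with probability close to one.*

Our first answer rests on the following assumption.

**Assumption (CLWE).** *Let $w$ be uniform on the unit sphere of $\mathbb R^k$, and let $k^{-O(1)}\le\beta\le1/4$. Consider polynomially many independent samples $(\psi_i,b_i)$, where $\psi_i\sim\mathcal N(0,\mathrm{Id}_k)$ and*
$$b_i=\sqrt k\,\psi_i^\top w+\zeta_i \bmod 1,\qquad \zeta_i\sim\mathcal N(0,\beta^2).$$
*No polynomial-time algorithm distinguishes them, with non-negligible advantage, from samples in which $b_i$ is uniform on $[0,1)$ and independent of $\psi_i$.*

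Bruna, Regev, Song and Tang [13] proved that such a distinguisher yields a polynomial-time quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalisation our frequency is $\sqrt{2\pi k}$, which exceeds the required $2\sqrt k$.

**Proposition 2.** *Assume CLWE. Let $m\le n^{O(1)}$ and $n^{-O(1)}\le\epsilon\le1/2$. Let $\mathcal C_1,\mathcal C_2$ be disjoint compact convex sets for which a pair solving (3) within $\epsilon\delta/4$ can be computed in polynomial time. Suppose we are given points $c_1,c_2$ and a subspace $V$ of dimension $k\ge n^{\Omega(1)}$ such that*
$$c_j+\varrho\,(\mathbb B\cap V)\subset\mathcal C_j\quad(j=1,2),\qquad \varrho=4\epsilon^{-1}\sqrt k\,\|c_1-c_2\|\log n .$$
*Then, for every efficient test, the probability that it accepts while $\tau\le(1-\epsilon)\delta$ is negligible. In particular, its acceptance probability is at most $\bar p_\delta+C\epsilon\sqrt{mn}+o(1)$.*

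*Proof.* We turn the test into a CLWE distinguisher with $\beta=\epsilon/(4\log n)$. Put
$$L=\|c_1-c_2\|\log n,\qquad J=\lceil\delta/(4L)\rceil,\qquad \delta'=\delta/J .$$
Then $\delta'\le4L$, and $\delta'>2L$ if $J\ge2$.

Given $m$ samples, identify $\mathbb R^k$ with $V$ and complete each $\psi_i$ to a row $\varphi_i$ with fresh Gaussian coordinates. Compute $y_j\in\mathcal C_j$ with $\|\Phi(y_1-y_2)\|_\infty\le\tau+\epsilon\delta/4$. Stop and output 0 if
$$\|\Phi(y_1-y_2)\|_\infty>(1-3\epsilon/4)\delta\quad\text{or}\quad\|\Phi(c_1-c_2)\|_\infty>L .$$
The second event has probability at most $me^{-(\log n)^2/2}$, which is negligible.

Otherwise set $x_j=(1-\theta)y_j+\theta c_j$, where $\theta=\epsilon\delta/(4L)\le\epsilon$ if $J=1$ and $\theta=1$ if $J\ge2$. In both cases $\theta\varrho\ge\sqrt k\,\delta'$. The triangle inequality and convexity give

$$\|\Phi(x_1-x_2)\|_\infty\le(1-\tfrac\epsilon2)\delta',\qquad x_j+\sqrt k\,\delta'(\mathbb B\cap V)\subset\mathcal C_j. \tag{4}$$

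Draw $U_i$ independently and uniformly from $\{0,\dots,J-1\}$, and define
$$\xi_i=\delta'\big(\tfrac12-b_i+U_i\big)-\tfrac12\varphi_i^\top(x_1+x_2)\ \bmod\delta .$$
Output 1 if the test accepts $(\Phi,\xi)$, and 0 otherwise.

If the $b_i$ are uniform, then $\xi$ is uniform conditionally on $\Phi$. Up to a negligible term, we therefore output 1 with probability at least $\mathbb P[\text{accept and }\tau\le(1-\epsilon)\delta]$.

If the samples hide $w$, the points $x_j'=x_j+\sqrt k\,\delta'w$ belong to $\mathcal C_j$ by (4), and
$$\tfrac12\varphi_i^\top(x_1'+x_2')+\xi_i\equiv\delta'\big(\tfrac12-\zeta_i\big)\pmod{\delta'} .$$
Except with negligible probability, $|\zeta_i|<\epsilon/4$ for all $i$. By (4), the two numbers $\varphi_i^\top x_j'+\xi_i$ then lie at distance less than $\delta'/2$ from the same point of $\delta'(\mathbb Z+\frac12)$. Since $\delta\mathbb Z\subset\delta'\mathbb Z$, the points $x_1',x_2'$ are consistent and the test cannot accept. As $n\le k^{O(1)}$, the first claim follows from CLWE.

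For the second claim, note that $\tau$ is homogeneous in $\Phi$. By Pinsker's inequality, $\Phi$ and $\Phi/(1-\epsilon)$ are within total variation distance $C\epsilon\sqrt{mn}$. Hence $\mathbb P[\tau>(1-\epsilon)\delta]\le\bar p_\delta+C\epsilon\sqrt{mn}$. ∎

Thus, for these sets, an efficient test gains essentially nothing from reading the dither.

### C. The Case of Two Disjoint $\ell_2$-Balls

Fix a unit vector $e$, and let
$$\mathcal C_2=(r+\sigma/2)e+r\mathbb B,\qquad \mathcal C_1=-\mathcal C_2 .$$
Write $g=\Phi e$, let $\Phi_\perp$ be the restriction of $\Phi$ to $e^\perp$, and let $d_i\in[-\delta/2,\delta/2)$ be congruent to $\xi_i$ modulo $\delta$.

At distance $u$ from the axis, the gap between the balls is at least $t(u)=\sigma+u^2/r$. Row $i$ stretches this gap by the factor $|g_i|$. A stretched gap longer than $\delta$ always contains a quantiser threshold, and one longer than $2u$ can be detected through second moments. This suggests the critical stretch

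$$s=\max_{u\ge0}\frac{\min\{2u,\delta\}}{t(u)}=\begin{cases}\sqrt{r/\sigma},&\delta\ge2\sqrt{r\sigma},\\[1mm] \dfrac{\delta}{\sigma+\delta^2/(4r)},&\delta\le2\sqrt{r\sigma},\end{cases}\qquad m_\star=n\kappa\,e^{s^2/2}. \tag{5}$$

The maximum is attained at $R=\min\{\sqrt{r\sigma},\delta/2\}$. With $t_\star=t(R)$ we have

$$2R=st_\star\le\delta,\qquad \sigma\le t_\star\le2\sigma,\qquad s^2\sigma\le r. \tag{6}$$

In particular, $s\sigma/2\le R\le s\sigma$, and $s$ is within a factor 2 of $\min\{\kappa,\sqrt{r/\sigma}\}$. **We assume $s\ge3$ from now on.** This holds whenever $r\ge9\sigma$ and $\delta\ge6\sigma$.

To obtain unconditional lower bounds, we also use a restricted model adapted from [9]. A *certificate of degree $D\ge1$* is a measurable function $f(\Phi,\xi)$ such that:

- $f\ge1$ on every eclipsed draw;
- for each fixed $(g,\xi)$, $f$ is a polynomial of degree at most $D$ in $\Phi_\perp$.

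Accepting when $f<1$ gives a test that rejects with probability at most $\mathbb Ef^2$. The certificate *succeeds* if $\mathbb Ef^2=o(1)$. The trivial choice $f=1$ has $\mathbb Ef^2=1$.

We now describe the *spectral test*. Put $\epsilon_0=10^{-3}s^{-4}$ and
$$I=\{i:\ |g_i|\ge s+1/s,\ |d_i|\le\epsilon_0R\},\qquad N=|I|,\qquad \Gamma=\|g_I\|/\sqrt N .$$
Form the $N\times n$ matrix $Y=[\,g_I/\Gamma,\ (\Phi_\perp)_I\,]$ and set $W=N^{-1}Y^\top Y-\mathrm{Id}$. The test accepts if $N\ge1$ and $\|W\|\le\epsilon_0$.

**Proposition 3.** *Let $s\ge3$. The spectral test never accepts an eclipsed draw. If $m\ge Cs^{12}m_\star$, it accepts with probability at least $1-2e^{-n}$, and there is a certificate of degree $4\lceil\log n\rceil$ with $\mathbb Ef^2\le n^{-2}+e^{-n}$.*

*Proof.* Suppose the test accepts. For $x=he+v$ with $v\perp e$, put $\|x\|_\Gamma^2=\Gamma^2h^2+\|v\|^2$. Then

$$(1-\epsilon_0)\|x\|_\Gamma\le N^{-1/2}\|\Phi_Ix\|\le(1+\epsilon_0)\|x\|_\Gamma . \tag{7}$$

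Assume that $x_1=-h_1e+v_1\in\mathcal C_1$ and $x_2=h_2e+v_2\in\mathcal C_2$ are consistent. Membership in the balls gives
$$\sigma/2+\|v_j\|^2/(2r)\le h_j\le2r+\sigma/2 .$$
Put $u^2=\|v_1\|\|v_2\|$ and $T=h_1+h_2$. By Cauchy–Schwarz, $h_1h_2\ge t(u)^2/4$, and hence $T\ge t(u)$.

Let $z=x_2-x_1$ and $y=(x_1+x_2)/2$. Consistency implies $|\varphi_i^\top z|<\delta$ and $(\varphi_i^\top x_1+d_i)(\varphi_i^\top x_2+d_i)\ge0$. The latter reads $|\varphi_i^\top z|/2\le|\varphi_i^\top y+d_i|$. Taking quadratic means over $I$ and using (7), we obtain

$$(1-\epsilon_0)\|z\|_\Gamma\le\delta,\qquad \tfrac12(1-\epsilon_0)\|z\|_\Gamma\le(1+\epsilon_0)\|y\|_\Gamma+\epsilon_0R. \tag{8}$$

Since $R\le s\sigma\le\Gamma T\le\|z\|_\Gamma$, the second inequality gives $\|y\|_\Gamma^2\ge(1-8\epsilon_0)\|z\|_\Gamma^2/4$. Moreover, $\|y\|_\Gamma^2-\|z\|_\Gamma^2/4=v_1^\top v_2-\Gamma^2h_1h_2$. Therefore

$$u^2\ge\Gamma^2h_1h_2-2\epsilon_0\|z\|_\Gamma^2. \tag{9}$$

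We claim that $\|z\|_\Gamma^2\le100s^2\Gamma^2h_1h_2$.

- If $R=\delta/2$, then (8) gives $\|z\|_\Gamma\le4R\le4\Gamma\sigma$. The claim follows from $\sigma^2\le4h_1h_2$.
- Otherwise $r=s^2\sigma$. Then $\|v_1-v_2\|^2\le4rT\le4\Gamma^2T^2$, so $\|z\|^2_\Gamma\le5\Gamma^2T^2$. Also $h_1h_2\ge\sigma T/4$ and $T\le5s^2\sigma$, so $T^2\le20s^2h_1h_2$.

Inserting the claim in (9) gives $2u\ge(1-\frac1{5s^2})\Gamma\,t(u)$. The first inequality of (8) gives $\delta\ge(1-\epsilon_0)\Gamma\,t(u)$. Hence
$$\frac{\min\{2u,\delta\}}{t(u)}\ge\Big(1-\frac1{5s^2}\Big)\Big(s+\frac1s\Big)>s,$$
contradicting (5). An accepted draw is therefore not eclipsed.

Next, each row belongs to $I$ independently, with probability
$$\mathbb P[|G|\ge s+1/s]\cdot\frac{2\epsilon_0R}{\delta}\gtrsim\frac{\epsilon_0e^{-s^2/2}}{\kappa}.$$
Let $N_0=C_1\epsilon_0^{-2}n$. If $C$ is large in terms of $C_1$, Chernoff's bound gives $N\ge N_0$ with probability at least $1-e^{-n}$.

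Condition on such a pair $(g,\xi)$. The first diagonal entry of $W$ vanishes, the rest of its first column is $\mathcal N(0,N^{-1}\mathrm{Id})$, and the remaining block is a centred Wishart matrix. The singular values of an $N\times(n-1)$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt N$, except with probability $2e^{-x^2/2}$ [19, Cor. 5.35]. Integrating this tail, we get for $1\le q\le n$ and $C_1$ large enough
$$(\mathbb E\|W\|^q)^{1/q}\lesssim\sqrt{n/N},\qquad\text{hence}\qquad \mathbb E\|W\|^q\le\epsilon_0^qe^{-q}.$$
Markov's inequality with $q=n$ gives the acceptance probability.

Finally, put $l=\lceil\log n\rceil$. Let $f=\operatorname{tr}[(W/\epsilon_0)^{2l}]$ if $N\ge N_0$, and $f=1$ otherwise. This is a certificate of degree $4l$, and $\mathbb Ef^2\le n^2e^{-4l}+e^{-n}$. ∎

The converse needs three lemmata, which are proved in the Appendix. We will plant a consistent pair, using half of the coordinates to choose its difference and the other half to hide its midpoint. Split $e^\perp=V_1\oplus V_2$ orthogonally, with both dimensions at least $n/3$, and put $\ell=(1+2s^{-2})t_\star$. The first lemma selects a difference that no row stretches too much.

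**Lemma 1.** *(a) Let $z=\ell e+v$ with $v\in V_1$ and $\|v\|\le\ell/s$, and let $y\in V_2$ with $\|y\|\le R$. Then $y-z/2\in\mathcal C_1$ and $y+z/2\in\mathcal C_2$.*

*(b) With probability at least $1-Cs^3m/m_\star-Ce^{-cn}$, there is such a $z$, depending only on $(g,\xi,\Phi|_{V_1})$, for which*
$$|\varphi_i^\top z|\le(1-2s^{-2})\max\{2R,|d_i|\}\quad\text{for all }i. \tag{10}$$

The second lemma shows that a variable can avoid periodic gaps while imitating a Gaussian.

**Lemma 2.** *For $P\ge2$, $0<\gamma<1$ and $d\in\mathbb R$, let $\Lambda=\{x:\operatorname{dist}(x+d,P\mathbb Z)\ge\gamma\}$.*

*(a) If $\gamma\ge1/2$ and $M=6/(1-\gamma)$, some probability measure on $\Lambda\cap[-M,M]$ has the same first three moments as $G$.*

*(b) For each $j\ge2$ there are $\gamma_j\in(0,1)$ and $M_j\ge1$, depending only on $j$, with the following property. If $\gamma\le\gamma_j$, some probability measure on $\Lambda\cap[-M_j,M_j]$ has the same first $j-1$ moments as $G$.*

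The third lemma shows that low-degree polynomials barely notice the imitation.

**Lemma 3.** *Let $j\ge2$ and $M\ge1$. Let $\mu_1,\dots,\mu_m$ be probability measures on $[-M,M]$ with the same first $j-1$ moments as $G$. Draw $w$ uniformly from the unit sphere of $\mathbb R^k$. Given $w$, let $X\in\mathbb R^{m\times k}$ have independent rows, the $i$-th having law $\mu_i$ along $w$ and being independently standard Gaussian on $w^\perp$. Suppose that $1\le D\le m$ and*
$$\Theta:=8M^2(D/k)^{1/2}(\mathrm e\,jm/D)^{1/j}\le1/2 .$$
*Then every polynomial $f$ of degree at most $D$ satisfies $(\mathbb Ef(X))^2\le(1+2\Theta^j)\,\mathbb Ef(X_0)^2$, where $X_0$ is a standard Gaussian matrix.*

We can now state our main lower bound.

**Proposition 4.** *Consider the two balls above, with $s\ge3$ and $m\ge n$.*

*(i) Every certificate of degree $D$ satisfies*
$$\mathbb Ef^2\ge1-C\Big(\frac{s^3m}{m_\star}+\frac{s^{16}mD}{n^2}+e^{-cn}\Big).$$

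*(ii) For every fixed $a\ge1$ there is $K_a$ such that, if $s^2\ge K_a\log n$ and $m\le n^a$, every certificate of degree at most $\sqrt n$ satisfies $\mathbb Ef^2\ge1-o(1)$.*

*(iii) Assume CLWE. If $r/\sigma\ge n^a$ for a fixed $a\in(0,1]$ and $m\le n^{O(1)}$, every efficient test accepts with probability at most $Cs^3m/m_\star+o(1)$.*

*Proof.* (i) Fix $(g,\xi,\Phi|_{V_1})$ in the event of Lemma 1(b), together with its vector $z$. We choose measures $\mu_i$ matching three Gaussian moments so that every $x$ in the support of $\mu_i$ satisfies

$$\operatorname{dist}(Rx+d_i,\delta\mathbb Z)>|\varphi_i^\top z|/2. \tag{11}$$

If $|d_i|\le2R$, apply Lemma 2(a) with $P=\delta/R$, $d=d_i/R$ and $\gamma=1-s^{-2}$. The distance in (11) is then at least $(1-s^{-2})R$. If $|d_i|>2R$, take $\mu_i$ uniform on $\{-1,1\}$. The distance is then at least $|d_i|-R>|d_i|/2$. In both cases (10) gives (11).

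Now replace $\Phi|_{V_2}$ by the matrix $X$ of Lemma 3. By Lemma 1(a), the points $Rw\mp z/2$ belong to $\mathcal C_1$ and $\mathcal C_2$ respectively. By (11), they are consistent. Hence $f\ge1$ almost surely under this planted law.

Apply Lemma 3 with $j=4$, $M=6s^2$ and $k=\dim V_2$, so that $\Theta^4\lesssim s^{16}mD/n^2$. We may assume that this last ratio is small, since the claim is otherwise trivial. Then $D\le m$ and $\Theta\le1/2$. Under the true Gaussian law, the conditional expectation of $f^2$ is therefore at least $1-2\Theta^4$. Averaging over the event of Lemma 1(b) proves (i).

(ii) Take $z=\ell e$ and $j=\lceil8a\rceil$. With probability at least $1-1/n$, we have $\|g\|_\infty^2\le2(a+1)\log n$. On this event, for $K_a$ large enough,
$$|\varphi_i^\top z|/(2R)\le2|g_i|/s<\gamma_j\quad\text{for all }i.$$
Lemma 2(b), with $\gamma=\gamma_j$ and $P,d$ as above, supplies measures satisfying (11) and matching $j-1$ moments. We conclude as in (i), now with $\Theta=O_a(n^{-1/8})$.

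(iii) Apply Prop. 2 with $c_1=-\sigma e$, $c_2=\sigma e$, $\epsilon=2/\log^2n$ and $V\subset e^\perp$ of dimension $\lceil n^{a/2}\rceil$. The balls contain discs around $c_1,c_2$, parallel to $V$, of radius $\sqrt{r\sigma-\sigma^2/4}\ge n^{a/2}\sigma/2$. This exceeds $\varrho=O(n^{a/4}\log^3n)\,\sigma$, and (3) is a second-order cone programme. It remains to bound $\mathbb P[\tau>(1-\epsilon)\delta]$.

If $s\le\log n$, then (10) gives $\tau\le(1-2s^{-2})\delta\le(1-\epsilon)\delta$ on the event of Lemma 1(b). If $s>\log n$, then $\delta>\sigma\log n$ by (6), so $\tau\le\sigma\|g\|_\infty\le\delta/2$ with probability $1-o(1)$. ∎

Props. 3 and 4 place the threshold between $cm_\star/s^3$ and $Cs^{12}m_\star$ in two settings:

- Unconditionally, for certificates of degree between $4\lceil\log n\rceil$ and $n^{a/2}$, whenever $m_\star\le n^{2-a}$ for a fixed $a>0$.
- Under CLWE, for all efficient tests, whenever $r/\sigma\ge n^{\Omega(1)}$ and $m_\star$ is polynomial.

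In both settings the threshold satisfies
$$\log(m/n)=\log\kappa+s^2/2+O(\log s).$$

Part (ii) adds a dichotomy. Suppose $\kappa\le n^{O(1)}$. Then some polynomial $m$ admits a successful certificate of degree at most $\sqrt n$ if and only if $\min\{\delta^2/\sigma^2,\ r/\sigma\}=O(\log n)$.

## III. Examples

The following regimes compare our thresholds with the separation bound (2).

*Small balls.* Let $r=9\sigma$ and $\kappa\ge6$, so that $s=3$. The spectral test accepts with high probability once $m\gtrsim n\kappa$, which has a better dependence on $\kappa$ than (2). The margin test needs exponentially many rows, since $\tau\le\sigma\|g\|_\infty$ gives $\bar p_\delta\le me^{-\kappa^2/2}$.

*Intermediate balls.* Let $\kappa$ be a large constant and $r=\delta^2/(4\sigma)$, so that $s=\kappa/2$. By (2), separation is likely once $m\gtrsim n\kappa^2\log\kappa$. Yet for $n\le m\le cn\kappa^{-2}e^{\kappa^2/8}$, every certificate has $\mathbb Ef^2\ge0.9$, even with degree as large as $c_\kappa n$. The spectral test succeeds once $m\gtrsim n\kappa^{13}e^{\kappa^2/8}$.

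*Large balls.* Let $r=n\sigma$ and $\delta=\sigma\log n$. By (2), separation is likely once $m\gtrsim n\log^3n$. Under CLWE, every efficient test accepts with probability $o(1)$, for every polynomial $m$.

## IV. Conclusion

For linear embeddings, the absence of an eclipse can be checked by convex optimisation whenever it holds. After quantisation, verification has its own threshold. For two equal balls we have located it up to a factor polynomial in $s$, in the regimes stated above.

Our lower bounds concern the verification of a given draw. They do not limit analytic estimates of the average $p_\delta$, such as Prop. 1. When $r/\sigma=n^{o(1)}$, they apply only to low-degree certificates. For such radii, the exact exponent beyond $m=n^2$ remains open.

## V. Appendix

*Proof of Lemma 1.* (a) Put $x=(\ell-\sigma)/2$. Both inclusions are equivalent to
$$\|y\|^2+\|v\|^2/4+x^2\le2rx .$$
By (6), $2rx=R^2+2rt_\star/s^2\ge R^2+t_\star^2$. On the other hand, $\|v\|^2/4+x^2\le\ell^2/2\le t_\star^2$, because $\ell\le\frac{11}9t_\star$.

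(b) We use Gordon's comparison theorem [17] in the form of [18, Thm. 3(i)]. Let $X_0\in\mathbb R^{m\times k}$, $g'\in\mathbb R^k$ and $g''\in\mathbb R^m$ be independent standard Gaussian. If $\theta$ and $v$ range over compact sets and $F$ is continuous, then
$$\mathbb P\Big[\min_\theta\max_v\ \theta^\top X_0v+F(\theta,v)<0\Big]\le2\,\mathbb P\Big[\min_\theta\max_v\ \|\theta\|\,v^\top g'+\|v\|\,\theta^\top g''+F(\theta,v)\le0\Big].$$

Condition on $(g,\xi)$. Let $X_0=\Phi|_{V_1}$ and $\nu=\ell/s$. Let $B_i$ be the right-hand side of (10), and consider the box
$$\mathcal B=\{b\in\mathbb R^m:|\ell g_i+b_i|\le B_i\text{ for all }i\}.$$
We need $X_0(\nu\mathbb B)$ to meet $\mathcal B$. When it does, we select the admissible $v$ of least norm. When it does not, some unit vector $\theta$ satisfies
$$\max_{\|v\|=\nu}\theta^\top X_0v-\min_{b\in\mathcal B}\theta^\top b<0 .$$
By the comparison theorem, this has probability at most $2\,\mathbb P[\operatorname{dist}(\nu g'',\mathcal B)\ge\nu\|g'\|]$. Since $\dim V_1\ge n/3$, we have $\|g'\|^2\ge n/6$ except with probability $e^{-cn}$. Averaging over $(g,\xi)$ and applying Markov's inequality bounds the failure probability by

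$$2e^{-cn}+\frac{12m}{n\nu^2}\,\mathbb E\big(\ell'|G|-B_1\big)_+^2,\qquad \ell'=\ell\sqrt{1+s^{-2}}, \tag{12}$$

with $G$ independent of $B_1$.

By (6), $B_1/\ell'=s'\max\{1,|d_1|/(2R)\}$, where
$$s'=\frac{(1-2s^{-2})\,s}{(1+2s^{-2})\sqrt{1+s^{-2}}}\ge s-\frac5s .$$
Thus $s'\ge1$ and $s'^2\ge s^2-10$. We have $\mathbb E(|G|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, and $|d_1|$ is uniform on $[0,\delta/2]$. The expectation in (12) is therefore at most
$$\ell'^2\,\frac{4R}\delta\int_0^\infty e^{-s'^2\max\{1,x\}^2/2}\,dx\le\ell'^2\,\frac{8R}{\delta}\,e^{-s'^2/2}\lesssim\nu^2\,\frac{s^3}{\kappa}\,e^{-s^2/2}.$$
Substituting in (12) completes the proof. ∎

*Proof of Lemma 2.* The complement of $\Lambda$ consists of disjoint open intervals of length $2\gamma$. Given $j$ distinct nodes, assign to each the weight $\mathbb E\,\lambda(G)$, where $\lambda$ is its Lagrange interpolation polynomial. These weights reproduce the moments of $G$ of orders $0,\dots,j-1$. It suffices to find nodes in $\Lambda$ whose weights are nonnegative.

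(a) Put $\epsilon=1-\gamma$. After a reflection if necessary, there are $-\alpha,\beta\in\Lambda$ with
$$0\le\alpha\le\beta,\qquad 1/2\le\beta\le3,\qquad \alpha\beta\le1-\epsilon .$$
Indeed, if $0\in\Lambda$, take $\alpha=0$ and $\beta\in\Lambda\cap[1,3]$. Otherwise take the endpoints of the gap containing 0, for which $\alpha+\beta=2\gamma$.

Choose also $-A,B\in\Lambda$ with $4/\epsilon\le A\le4/\epsilon+2\le B\le4/\epsilon+4$. All four nodes lie in $[-M,M]$. Up to positive factors, the weights of $-A,-\alpha,\beta,B$ are respectively
$$\begin{aligned}
\mathbb E(B-G)(G+\alpha)(G-\beta)&=B(1-\alpha\beta)+(\beta-\alpha),\\
\mathbb E(G+A)(B-G)(\beta-G)&=\beta(AB-1)-(B-A),\\
\mathbb E(G+A)(B-G)(G+\alpha)&=\alpha(AB-1)+(B-A),\\
\mathbb E(G+A)(G+\alpha)(G-\beta)&=A(1-\alpha\beta)-(\beta-\alpha).
\end{aligned}$$
All are nonnegative, because $A\ge8$, $0\le B-A\le4$ and $A(1-\alpha\beta)\ge4$.

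(b) At the $j$ Gauss–Hermite nodes the weights are strictly positive, and they depend continuously on the nodes. Every real number is within $\gamma$ of $\Lambda$. For small enough $\gamma$, we can therefore move each node into $\Lambda$ while keeping all weights positive. ∎

*Proof of Lemma 3.* Let $H_l$ and $H_\alpha$ denote the orthonormal Hermite polynomials in one and several variables. By Cauchy–Schwarz, it suffices to bound
$$S=\sum_{|\alpha|\le D}\big(\mathbb EH_\alpha(X)\big)^2 .$$
Put $\lambda_{i,l}=\int H_l\,d\mu_i$. Then $\lambda_{i,0}=1$, and $\lambda_{i,l}=0$ for $1\le l<j$. The identity $\sqrt{l!}\,H_l(x)=\mathbb E(x+\mathrm iG)^l$, with $|\mathbb EG^q|\le\sqrt{q!}$, gives $|H_l(x)|\le(1+|x|)^l$. Hence $|\lambda_{i,l}|\le(2M)^l$.

For the row $X_i$ and any $y\in\mathbb R^k$,
$$\mathbb E\big[e^{y^\top X_i-\|y\|^2/2}\,\big|\,w\big]=\sum_l\lambda_{i,l}\,\frac{(y^\top w)^l}{\sqrt{l!}} .$$
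Comparing coefficients gives $\mathbb E[H_{\alpha_i}(X_i)\,|\,w]=\lambda_{i,l}\sqrt{l!/\alpha_i!}\;w^{\alpha_i}$ for $|\alpha_i|=l$. Let $w'$ be an independent copy of $w$. Conditional independence of the rows and the multinomial theorem yield
$$S=\sum_{q=0}^D\mathbb E(w^\top w')^q\sum_{l_1+\dots+l_m=q}\ \prod_i\lambda_{i,l_i}^2 .$$

The term $q=0$ equals 1, and the terms with $0<q<j$ vanish. For $q\ge j$, a contributing tuple has at most $q/j$ nonzero entries. The number of such tuples is at most
$$2^q\sum_{p\le q/j}\binom mp\le2^q(\mathrm e\,jm/q)^{q/j}.$$
Moreover, $0\le\mathbb E(w^\top w')^q\le(q/k)^{q/2}$. The $q$-th term is thus at most
$$\big[8M^2(q/k)^{1/2}(\mathrm e\,jm/q)^{1/j}\big]^q\le\Theta^q,$$
since the bracket is nondecreasing in $q$. Summing over $q\ge j$ gives $S\le1+2\Theta^j$. ∎
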